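\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{A Direct Proof that Delayed Feedback Control of State-Separating Tasks Requires a Forward Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller that observes its plant with a delay has a forward model if its memory and the delayed observation determine the present state. Volkinshtein and Meir proved, for deterministic plants, that a controller must have one if it correctly performs tasks announced at arbitrary times, its output is piecewise continuous and right continuous, and any two states require different first actions for some task. Their proof derives a contradiction from two trials that the controller confuses. We give a direct proof of a few lines, which uses a single trial and exhibits the model: the control law, read as a function of the task, encodes the present state. The decoding rule depends on neither the controller nor the delay. It is an integral in a scalar time optimal problem, and a linear map of three control values in minimum jerk control with variable duration.
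\end{abstract}

\section{Introduction}

By the time the nervous system learns where the hand is, the hand has moved on. The usual remedy for such a delay, going back to Smith \cite{Smith}, is to predict the present state from an old measurement and the commands issued since. For linear plants, predictors appear both in optimal controllers \cite{Kleinman} and in the structure of all stabilizing ones \cite{MR}. Volkinshtein and Meir \cite{VM} asked whether prediction can be avoided for a general deterministic plant. Their main result \cite[Theorem 9]{VM} says that it cannot, provided that the controller performs every sequence of tasks correctly, its output is piecewise continuous and right continuous, and the tasks separate the states by their first actions.

The proof in \cite{VM}, the only one we know of, is indirect. It supposes that no forward model exists and extracts two trials and two times at which the controller has the same information but the plant has different states. It then continues both trials with a common task, finds an interval length on which both controls are continuous, and compares them. The argument does not describe the model whose existence it proves.

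We instead write the model down. Fix the memory and the observation, and list the action that the controller would take for each task if that task were announced now. Every entry is a correct first action for the true state, and separation says that no other state has this property. The list therefore names the state.

The ingredients have a history. Announcing a new task at the instant of interest is the idea of \cite{VM}. Describing a state by its responses to all inputs is classical in automata theory \cite{Nerode}. In the tradition of the internal model principle \cite{CA,FW,Sontag}, Richens et al.\ \cite{Richens} recover transition probabilities by querying a policy with different goals, and Nayebi \cite{Nayebi} recovers predictive states in this way under partial observation. We borrow their viewpoint. Related results on memory, in discrete time, are due to Yamin et al.\ \cite{Yamin}. Closest to our list is the decision signature of Lin et al.\ \cite[Proposition 4]{Lin}. It is defined for finitely many histories and queries with unique correct answers, and is used there to count memory states through a comparison of two histories. No result from these works is needed below.

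Our contribution is thus a shorter, direct proof of a known theorem. The original proof is itself only a paragraph, and ours rests on the same hypotheses. It removes the second trial and the argument by contradiction, and it yields a formula for the model. In the two applications treated here, the formula also replaces the separate check that the states are separated.

Section \ref{sec:results} describes the setting and the construction informally. Section \ref{sec:methods} gives the definitions and proofs, and Section \ref{sec:discussion} shows that neither step of the proof can be omitted.

\section{Results}\label{sec:results}

\subsection{Problem definition}

The setting is that of \cite{VM}. A plant with state $x_t^p\in X\subseteq\mathbb R^n$ and control $u_t\in U\subseteq\mathbb R^m$ obeys $\dot x_t^p=A_p(x_t^p,u_t)$. The controller has a memory $x_t^c$ and observes $y_t=x^p_{\max(t-D,0)}$, where $D$ is the delay. From time to time a task from a set $X^*$ is announced. The control law is
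\begin{equation}\label{eq:law}
u_t=B_c(x_t^*,z_t,x_t^c,y_t),
\end{equation}
where $x_t^*$ is the task in force, and $z_t$ equals $1$ at an announcement and $0$ otherwise. (In \cite{VM} the announcements are marked by impulses.) The equation governing the memory will play no role.

A \emph{trial} is a run of this system from some initial state under some schedule of announcements. A \emph{forward model} is a map $F$ such that
\[
x_t^p=F(x_t^c,y_t)\qquad\text{at every time of every trial.}
\]
We build $F$ from the \emph{response} of the controller with memory $c$ and observation $y$. This is the function
\begin{equation}\label{eq:response}
R_{c,y}:X^*\to U,\qquad R_{c,y}(x^*)=B_c(x^*,1,c,y).
\end{equation}

\subsection{Example: scalar time optimal control}\label{sec:example}

Following \cite[Section 2.2]{VM}, let $\dot x^p=-x^p+u$ with $X=U=[-1,1]$. The task $x^*\in(-1,1)$ is to reach the point $x^*$ as quickly as possible. From the state $x$, the position after time $s$ is
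\[
e^{-s}x+\int_0^s e^{-(s-\sigma)}u_\sigma\,d\sigma .
\]
The kernel is positive, so for $x^*\ne x$ an optimal control equals $\operatorname{sgn}(x^*-x)$ almost everywhere until arrival.

Now take any controller with right continuous output that is optimal whenever a task is announced. Its response at time $t$ is $-1$ to the left of $x_t^p$ and $+1$ to the right. Integrating this step function gives
\begin{equation}\label{eq:scalar}
x_t^p=-\frac12\int_{-1}^{1}B_c(x^*,1,x_t^c,y_t)\,dx^* .
\end{equation}
The right-hand side is a forward model. A similar average over thresholds is used in \cite{Nayebi} to recover a probability.

\subsection{General results}

Say that a function from tasks to actions \emph{fits} a state if it assigns to every task a correct first action from that state. In the example, a function fitting $x$ is a step located at $x$. In general, the response of a correct controller fits the present state, since any task may be announced at any moment. The separation hypothesis of \cite{VM} ensures that no function fits two states. These two observations prove Theorem \ref{thm:main}.

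\subsection{Minimum jerk optimal control}

In the minimum jerk model of reaching \cite{FH}, the state consists of a position $p$, a velocity $v$ and an acceleration $a$, and the control is the jerk $\dot a$. The optimal way to come to rest at the origin in time $T$ starts with the jerk
\begin{equation}\label{eq:jerk}
-\frac{60p+36vT+9aT^2}{T^3}.
\end{equation}
This is the feedback form of the model \cite{HA}, also used in \cite{VM}. As a function of $T$, the response therefore displays a quadratic polynomial whose coefficients give the state. Three durations suffice to recover them (Theorem \ref{thm:jerk}).

\section{Methods and Detailed Proofs}\label{sec:methods}

\subsection{Basic definitions}

Everything in this subsection belongs to the framework of \cite{VM}. For $x\in X$, $x^*\in X^*$ and $\epsilon>0$, we are given a set $U_\epsilon^*(x,x^*)$ of piecewise continuous controls on $[0,\epsilon]$. Its members are the correct ways to spend the first $\epsilon$ units of time on the task $x^*$, starting from $x$. Once a task is completed, any control counts as correct. The continuous members form the set $\tilde U_\epsilon^*(x,x^*)$.

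At any time $t\ge0$ of a trial, any task may be announced in place of the one in force, and the result is again a trial. The announcement does not alter the values $x_t^p$, $x_t^c$ and $y_t$ at that instant. Thus, if announcements make the memory jump, $x_t^c$ is its value before the jump, and at $t=0$ the task may be replaced after the memory has been initialized. The original argument relies on the same convention; see the end of Section 2.1 of \cite{VM} and the step $u_{t_1}=u_{t_2}$ in the proof of its Theorem 9.

\begin{assumption}\label{ass:X}
No admissible control takes the plant out of $X$.
\end{assumption}

\begin{assumption}\label{ass:cont}
In every trial, $u_t$ is piecewise continuous and right continuous.
\end{assumption}

These are Assumptions 3.2 and 3.3 of \cite{VM}. We do not need its Assumption 3.1, that every task is solvable from every state.

\begin{defn}\label{def:ctps}
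The system is a \emph{Correct Task Performing System} (CTPS) if the following holds in every trial. Whenever $x^*$ is announced at time $t$ and no further announcement is made up to time $t+\epsilon$, the control $s\mapsto u_{t+s}$, $0\le s\le\epsilon$, belongs to $U_\epsilon^*(x_t^p,x^*)$.
\end{defn}

\begin{defn}\label{def:nsctp}
Distinct states $x,x'\in X$ are \emph{Non Separable by Correct Task Performing} (an NSCTP pair) if, for every task $x^*$ and all sufficiently small $\epsilon>0$, there are $u\in\tilde U_\epsilon^*(x,x^*)$ and $u'\in\tilde U_\epsilon^*(x',x^*)$ with $u_0=u_0'$.
\end{defn}

Remark \ref{rem:eps} comments on the words ``sufficiently small''.

\subsection{General results}

\begin{defn}\label{def:fit}
A function $r:X^*\to U$ \emph{fits} the state $x\in X$ if, for every task $x^*$ and all sufficiently small $\epsilon>0$, some control in $\tilde U_\epsilon^*(x,x^*)$ has initial value $r(x^*)$.
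\end{defn}

The existence of a forward model in part (ii) below is \cite[Theorem 9]{VM}.

\begin{thm}\label{thm:main}
Consider a CTPS satisfying Assumptions \ref{ass:X} and \ref{ass:cont}.
\begin{enumerate}
\item[(i)] At every time of every trial, the response $R_{x_t^c,y_t}$ fits $x_t^p$.
\item[(ii)] If there are no NSCTP pairs, then
\[
F(c,y)=\text{the state that $R_{c,y}$ fits}
\]
(with an arbitrary value if there is none) is a well-defined forward model.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Announce any task $x^*$ at time $t$ and keep it in force. For all small $\epsilon>0$, the ensuing control $s\mapsto u_{t+s}$ on $[0,\epsilon]$ is continuous by Assumption \ref{ass:cont}, and so lies in $\tilde U_\epsilon^*(x_t^p,x^*)$ by Definition \ref{def:ctps}. By \eqref{eq:law}, its initial value is $R_{x_t^c,y_t}(x^*)$.

(ii) A function fitting two distinct states would supply the common initial values that make them an NSCTP pair. Hence $F$ is well defined, and (i) says that $F(x_t^c,y_t)=x_t^p$.
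\end{proof}

Definition \ref{def:fit} mentions only the sets of correct controls. The rule that turns a response into a state is therefore the same for all correct controllers and all delays.

\begin{rem}\label{rem:eps}
In \cite[Definition 8]{VM}, $\epsilon$ ranges below thresholds $\epsilon_0(x,x^*)$, specified only by the requirement $\tilde U_{\epsilon_0}^*(x,x^*)\neq\emptyset$. The proof there decreases the threshold to suit the controller, which amounts to Definition \ref{def:nsctp}. The theorem would be false if arbitrary thresholds could be frozen in advance.

To see this, take $\dot x^p=u$, $X=U=\mathbb R$, $D=3$ and a single task. Call a control correct from $x$ if, apart from finitely many points, it is the constant $x$ or the step $\mathbf 1_{[1,\infty)}$. Then $\epsilon_0=2$ is allowed. For $1<\epsilon<2$ the only continuous correct control is the constant $x$, so the frozen definition gives no NSCTP pairs. Yet a controller that remembers only the time since the last announcement, and plays the step, is correct and has no forward model. Indeed, from $x_0^p=0$, the schedules $\{0,2\}$ and $\{0,1,2\}$ both give $(x_3^c,y_3)=(1,0)$, while $x_3^p$ equals $1$ and $0$ respectively.
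\end{rem}

\subsection{Minimum jerk optimal control}

Let $x^p=(p,v,a)\in X=(\mathbb R^2)^3$, with $\dot p=v$, $\dot v=a$ and $\dot a=u\in\mathbb R^2$. The task $(p^*,T)$, where $T>0$, is to be in the state $(p^*,0,0)$ after time $T$ while minimizing $\frac12\int_0^T|u_s|^2\,ds$. The next result is an explicit form of \cite[Theorem 16]{VM}.

\begin{thm}\label{thm:jerk}
Suppose that this system is a CTPS satisfying Assumption \ref{ass:cont}, and that $X^*$ contains the tasks $(0,T)$ for $T=1,2,3$. Put $w_T=-T^3B_c((0,T),1,x_t^c,y_t)$. Then, at every time of every trial,
\begin{equation}\label{eq:decoder}
x_t^p=\left(\frac{3w_1-3w_2+w_3}{60},\ \frac{-5w_1+8w_2-3w_3}{72},\ \frac{w_1-2w_2+w_3}{18}\right).
\end{equation}
\end{thm}

\begin{proof}
Write $x_t^p=(p,v,a)$. We first recall why \eqref{eq:jerk} holds. The quintic
\[
q(s)=\Bigl(1-\frac sT\Bigr)^3\left[p+\Bigl(v+\frac{3p}{T}\Bigr)s+\Bigl(\frac a2+\frac{3v}{T}+\frac{6p}{T^2}\Bigr)s^2\right]
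\]
has $(q,q',q'')=(p,v,a)$ at $s=0$ and $(q,q',q'')=(0,0,0)$ at $s=T$. Any competitor has the form $q+h$, with $h,h',h''$ vanishing at both ends. Three integrations by parts give $\int_0^T q'''\cdot h'''=-\int_0^T q^{(6)}\cdot h=0$. The cost of $q+h$ therefore exceeds that of $q$ by $\frac12\int_0^T|h'''|^2$. Consequently, for $\epsilon<T$, the only continuous correct control on $[0,\epsilon]$ is $q'''$. Expanding $q$ shows that $q'''(0)$ is \eqref{eq:jerk}.

Theorem \ref{thm:main}(i) now gives $w_T=60p+36vT+9aT^2$ for $T=1,2,3$. Solving these three equations yields \eqref{eq:decoder}.
\end{proof}

\section{Discussion}\label{sec:discussion}

The proof of Theorem \ref{thm:main} uses the freedom to announce a task once and the separation hypothesis once, and neither can be dropped. Suppose that tasks could be announced only at time $0$. In Section \ref{sec:example}, a controller could then store $\operatorname{sgn}(x_0^*-x_0^p)$ and output it forever. It would perform every task optimally. For $D>0$ it would have no forward model, because its memory and observation stay constant on $[0,D]$ while the state moves. As for separation, the system in Remark \ref{rem:eps} has NSCTP pairs in the sense of Definition \ref{def:nsctp}, satisfies every other hypothesis, and has no forward model.

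An explicit model also carries quantitative information. In \eqref{eq:decoder}, the model is as smooth in the memory and the observation as the control law is. Moreover, errors of norm at most $\eta$ in the three initial jerks change each of the decoded vectors $p$, $v$ and $a$ by at most $3\eta$, as one sees by summing the absolute values of the coefficients.

Whether a given family of tasks separates the states remains a question about the particular plant. For linear time optimal control in higher dimensions it is the subject of \cite[Section 3.3]{VM}, which we neither use nor reprove. It would be interesting to find a formula like \eqref{eq:scalar} in that setting.

\end{document}
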